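# A Short Proof of the Pickenhain–Tammer Sufficiency Theorem for Multidimensional Control Problems with State Restrictions

Claude

*Autonomous unpublished manuscript*

The sufficient conditions of Pickenhain and Tammer for a strong local minimum are derived from Gauss' theorem, Taylor's formula and one compactness argument, which also gives quadratic growth of the cost. The active restrictions are assumed to have linearly independent gradients. The Hamiltonian and the restrictions are assumed to have locally Lipschitz gradients and closed, locally bounded generalized Hessians. For the Hamiltonian this last assumption refers to state and costate together; an example shows that the originally printed version, for the state alone, is too weak.

Key words: *Sufficient optimality conditions, multidimensional control problems, generalized Hessian*

AMS subject classification: 49K20, 49J52, 90C31

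## 1. Introduction

This note concerns the control problem

(P) Minimize $J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt$

under the conditions

$$x_{t_\alpha}(t)=g_\alpha(t,x(t),u(t))\ \text{ a.e. on }\Omega\quad(\alpha=1,\dots,m),\tag{1a}$$

$$x(t)\in G(t):=\{\xi\in\mathbf R^n\mid f_i(t,\xi)\ge0\ (i=1,\dots,l)\}\ \text{ on }\overline\Omega,\tag{1b}$$

$$u(t)\in U\ \text{ a.e. on }\Omega,\qquad x=b\ \text{ on }\partial\Omega.\tag{1c}$$

Here $\Omega\subset\mathbf R^m$ is a bounded domain with piecewise smooth boundary, $U$ is any subset of a Euclidean space, and $r,g_\alpha,f_i,b$ are continuous. States $x$ are continuous on $\overline\Omega$ and piecewise $C^1$, and controls $u$ are piecewise continuous. "Piecewise" refers to the closures of finitely many domains with piecewise smooth boundary which decompose $\Omega$. Such a pair is *admissible* if it satisfies (1a)–(1c). An admissible pair $(x,u)$ is a *strong local minimum* if it minimizes $J$ among the admissible pairs whose states are uniformly close enough to $x$.

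S. Pickenhain and K. Tammer [11] gave sufficient conditions for such a minimum, extending results of V. Zeidan [12] and of V. F. Krotov and V. I. Gurman [6]. Their proof inserts a quadratic function into the dual problem of R. Klötzler [5]. The difficulty is to verify the Hamilton–Jacobi inequality in a tube of constant radius. For this they use the stability theorem of D. Klatte [3] for stationary points of parametric programs, a semicontinuity argument for an auxiliary program, and a chain rule for generalized Hessians. The Hamilton–Jacobi approach was later applied to related problems in [7, 8, 10]. We know of no other proof of the theorem of [11].

Our proof keeps the quadratic function and needs neither the dual problem nor any of these three tools. It uses the classical argument with normalized sequences, which gives second order sufficient conditions for a single program (G. P. McCormick [9]; for Lipschitz gradients see D. Klatte and K. Tammer [4]). The point is that the parameter $t$ may move along the sequence, so that the constant radius is obtained at once. The only result taken from nonsmooth analysis is Taylor's formula.

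The printed statement in [11] needs two corrections: a bracket is misplaced, and one assumption names only one block of the Hessian of the Hamiltonian. Both are discussed after the proof, in Remarks 2–4.

## 2. The Hamiltonian of (P) and a comparison inequality

We write $x'=(x_{t_1},\dots,x_{t_m})$, $g=(g_1,\dots,g_m)$ and $y=(y^1,\dots,y^m)$ as columns in $\mathbf R^{nm}$, and $|\cdot|$ for the Euclidean norm. The Hamiltonian is

$$H(t,\xi,y)=\sup_{v\in U}\{y^{\mathsf T}g(t,\xi,v)-r(t,\xi,v)\}.\tag{2}$$

The following data are fixed throughout.

**(a)** $(x,u)$ is admissible, and $\Omega^1,\dots,\Omega^\nu$ is a decomposition of $\Omega$ as above. The state $x$, the vectors $p^\alpha(t)\in\mathbf R^n$ and the symmetric $n\times n$ matrices $Q^\alpha(t)$ $(\alpha=1,\dots,m)$ are continuous on $\overline\Omega$ and $C^1$ on each $\overline{\Omega}{}^j$.

Stacking the $p^\alpha$ and the $Q^\alpha$ gives a vector $p$ and an $nm\times n$ matrix $Q$. Put $\operatorname{div}p=\sum_\alpha p^\alpha_{t_\alpha}$ and $\operatorname{div}Q=\sum_\alpha Q^\alpha_{t_\alpha}$. On each $\overline{\Omega}{}^j$, omitting the argument $t$ of $x,p,Q$, define

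$$F_0(t,z)=H(t,x+z,p+Qz)-H(t,x,p)-(Qz)^{\mathsf T}x'+z^{\mathsf T}\operatorname{div}p+\tfrac12z^{\mathsf T}(\operatorname{div}Q)z.\tag{3}$$

This is the function in formula (17) of [11].

**Assertion 1:** *Assume* (a) *and the maximum condition*

(M) $\quad H(t,x,p)=p^{\mathsf T}g(t,x,u)-r(t,x,u)$ *a.e. on* $\Omega$.

*If $(\tilde x,\tilde u)$ is admissible, $z=\tilde x-x$, and $F_0(\cdot,z(\cdot))$ is integrable, then*

$$J(\tilde x,\tilde u)-J(x,u)\ge-\int_\Omega F_0(t,z(t))\,dt.\tag{4}$$

**Proof:** Put $y=p+Qz$ and $V^\alpha=z^{\mathsf T}p^\alpha+\frac12z^{\mathsf T}Q^\alpha z$. Then

$$\operatorname{div}V=y^{\mathsf T}z'+z^{\mathsf T}\operatorname{div}p+\tfrac12z^{\mathsf T}(\operatorname{div}Q)z.$$

By (1a), (2) and (M) we have almost everywhere

$$r(t,\tilde x,\tilde u)-r(t,x,u)\ge y^{\mathsf T}\tilde x'-H(t,\tilde x,y)-p^{\mathsf T}x'+H(t,x,p)=\operatorname{div}V-F_0(t,z).\tag{5}$$

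The field $V$ is continuous on $\overline\Omega$, has bounded weak derivatives and vanishes on $\partial\Omega$. Hence $\int_\Omega\operatorname{div}V\,dt=0$. ∎

## 3. An auxiliary result on uniform local maximizers

Let $\psi(w)$ have a locally Lipschitz gradient on an open set. Its *generalized Hessian* $\partial^2\psi(w)$ is the convex hull of all limits of Hessians of $\psi$ at points of twice differentiability tending to $w$. Taylor's formula [2] states that, for each segment $[w,w+v]$ in the open set,

$$\psi(w+v)=\psi(w)+\nabla\psi(w)^{\mathsf T}v+\tfrac12v^{\mathsf T}Av\quad\text{for some }A\in\partial^2\psi(w+\theta v),\ 0<\theta<1.\tag{6}$$

For functions $\psi(t,w)$, the symbols $\nabla$ and $\partial^2$ refer to $w$ only. We call $\psi$ *regular* on a set $Y$ if the following hold.

(7a) For each $t$, $\psi(t,\cdot)$ has a locally Lipschitz gradient on some neighbourhood of the section $\{w\mid(t,w)\in Y\}$.

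(7b) The restrictions of $\psi$ and $\nabla\psi$ to $Y$ are continuous.

(7c) The restriction of $\partial^2\psi$ to $Y$ is closed and locally bounded.

Now let $\hat\Omega\subset\mathbf R^m$ be compact. For $t\in\hat\Omega$ and arbitrary functions $F_0,\dots,F_l$, consider the problem

$$\text{maximize }F_0(t,z)\ \text{ on }\ Z(t)=\{z\in\mathbf R^n\mid |z|<\varepsilon,\ F_i(t,z)\ge0\ (i=1,\dots,l)\}.$$

We assume that $0\in Z(t)$ and $F_0(t,0)=0$, and that $F_i(t,0)$ and $a_i(t):=\nabla F_i(t,0)$ are continuous in $t$ for $i=0,\dots,l$. We also assume that for every $t$ there are multipliers with

$$a_0(t)+\sum_{i=1}^l\lambda_i(t)a_i(t)=0,\qquad\lambda_i(t)\ge0,\qquad\lambda_i(t)F_i(t,0)=0.\tag{8}$$

A *test sequence at* $t$ consists of points $t_k\to t$ of $\hat\Omega$ and $z_k\in Z(t_k)$ with $0<\rho_k:=|z_k|\to0$. Given sets $\mathcal B_0(t),\dots,\mathcal B_l(t)$ of symmetric matrices, we use three conditions at each $t\in\hat\Omega$.

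**(LICQ)** The vectors $a_i(t)$, $i\in I_0(t):=\{i\ge1\mid F_i(t,0)=0\}$, are linearly independent.

**(T)** For $i=0,\dots,l$, every test sequence at $t$ has a subsequence along which, for some $B_i\in\mathcal B_i(t)$,

$$F_i(t_k,z_k)=F_i(t_k,0)+a_i(t_k)^{\mathsf T}z_k+\tfrac12z_k^{\mathsf T}B_iz_k+o(\rho_k^2).$$

**(S)** All matrices in $\mathcal B_0(t)+\sum_{i=1}^l\lambda_i(t)\mathcal B_i(t)$ are negative definite on

$$W^+(t)=\{h\in\mathbf R^n\mid a_i(t)^{\mathsf T}h=0\text{ whenever }\lambda_i(t)>0\}.$$

If $F_i$ is regular on $\hat\Omega\times\{|z|<\varepsilon\}$, it satisfies (T) with $\mathcal B_i(t)=\partial^2F_i(t,0)$. Indeed, by (7c) a subsequence of the matrices supplied by (6) converges to an element of this set.

**Assertion 2:** *In this setting,* (LICQ), (T) *and* (S) *imply that there are $c,\varepsilon_0>0$ with*

$$F_0(t,z)\le-c|z|^2\quad\text{for all }t\in\hat\Omega,\ z\in Z(t),\ |z|<\varepsilon_0.\tag{9}$$

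**Proof:** First, $\lambda$ is continuous. Near a given $\bar t$, the $\lambda_i$ with $i\notin I_0(\bar t)$ vanish. By (8) and (LICQ) the others form the vector $-(D^{\mathsf T}D)^{-1}D^{\mathsf T}a_0$, where $D(t)$ has the columns $a_i(t)$, $i\in I_0(\bar t)$.

Suppose that no $c,\varepsilon_0$ satisfy (9). By compactness there is a test sequence at some $t$ with $F_0(t_k,z_k)>-\rho_k^2/k$ and $z_k/\rho_k\to h$, $|h|=1$. Pass to a subsequence along which all the expansions in (T) hold, and add them with the weights $1,\lambda_1(t_k),\dots,\lambda_l(t_k)$. The constant and linear terms vanish by (8), so

$$\frac{F_0(t_k,z_k)}{\rho_k^2}+\sum_{i=1}^l\frac{\lambda_i(t_k)F_i(t_k,z_k)}{\rho_k^2}\ \longrightarrow\ \tfrac12h^{\mathsf T}Mh,\qquad M=B_0+\sum_{i=1}^l\lambda_i(t)B_i.\tag{10}$$

The first term exceeds $-1/k$ and the others are nonnegative. Hence $h^{\mathsf T}Mh\ge0$, and every term is bounded. Using (T) and $\lambda_i(t_k)F_i(t_k,0)=0$ again, we get

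$$\lambda_i(t)\,a_i(t)^{\mathsf T}h=\lim_{k\to\infty}\frac{\lambda_i(t_k)F_i(t_k,z_k)}{\rho_k}=0\qquad(i=1,\dots,l).$$

Thus $h\in W^+(t)$, contrary to (S). ∎

**Remark 1:** For regular $F_0,\dots,F_l$ this proves Assertion 3 of [11], with quadratic growth in addition.

## 4. Statement and proof of the sufficiency theorem

Besides (a), we assume the following for some $\varepsilon,\delta>0$.

**(b)** As a function of $t$ and $w=(\xi,y)$, $H$ is finite and regular on

$$N=\{(t,\xi,y)\mid t\in\overline\Omega,\ \xi\in G(t),\ |\xi-x(t)|<\varepsilon,\ |y-p(t)|<\delta\}.$$

**(c)** The $f_i$ are regular on $\{(t,\xi)\mid t\in\overline\Omega,\ |\xi-x(t)|<\varepsilon\}$. For each $t$, the gradients $a_i(t)=\nabla f_i(t,x(t))$ with $f_i(t,x(t))=0$ are linearly independent.

**Theorem:** *Assume* (a)–(c) *and* (M). *Suppose that on each $\overline{\Omega}{}^j$ there are functions $\lambda_1,\dots,\lambda_l$ such that, for all $t\in\overline{\Omega}{}^j$,*

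$$-\operatorname{div}p=\nabla_\xi H(t,x,p)+\sum_{i=1}^l\lambda_i\nabla f_i(t,x),\tag{11}$$

$$\lambda_i\ge0,\qquad\lambda_if_i(t,x)=0\qquad(i=1,\dots,l),\tag{12}$$

$$x'=\nabla_yH(t,x,p),\tag{13}$$

*and every matrix*

$$\operatorname{div}Q+A_{\xi\xi}+A_{\xi y}Q+Q^{\mathsf T}A_{y\xi}+Q^{\mathsf T}A_{yy}Q+\sum_{i=1}^l\lambda_iB_i\tag{14}$$

*with $A\in\partial^2H(t,x,p)$ and $B_i\in\partial^2f_i(t,x)$ is negative definite on $W^+(t)$.*

*Then $(x,u)$ is a strong local minimum of* (P). *Moreover, there are $c,\varepsilon_0>0$ such that every admissible pair with $\max|\tilde x-x|<\varepsilon_0$ satisfies*

$$J(\tilde x,\tilde u)\ge J(x,u)+c\int_\Omega|\tilde x-x|^2\,dt.\tag{15}$$

**Proof:** Decrease $\varepsilon$ so that $|Q(t)z|<\delta$ whenever $|z|<\varepsilon$. Fix $j$, put $\hat\Omega=\overline{\Omega}{}^j$, take $F_0$ from (3), and let $F_i(t,z)=f_i(t,x(t)+z)$ for $i\ge1$. By (b), $F_0$ and $\nabla F_0$ are continuous on $\{(t,z)\mid t\in\hat\Omega,\ z\in Z(t)\}$. Since there are finitely many $j$, Assertion 1 reduces (15) to (9).

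We apply Assertion 2 with $E=\binom{I}{Q}$ and

$$\mathcal B_0(t)=\{\operatorname{div}Q+E^{\mathsf T}AE\mid A\in\partial^2H(t,x,p)\},\qquad\mathcal B_i(t)=\partial^2f_i(t,x)\quad(i\ge1).$$

As $a_0=\nabla_\xi H+Q^{\mathsf T}(\nabla_yH-x')+\operatorname{div}p$, conditions (11)–(13) give (8). Condition (S) is the assumption on (14). Assumption (c) gives (LICQ), and also (T) for $i\ge1$. It remains to check (T) for $F_0$ along a test sequence at $t$.

Suppose first that $[0,z_k]\subset Z(t_k)$ for all large $k$. Formula (6) for $H(t_k,\cdot)$, with $w=(x(t_k),p(t_k))$ and $v=E(t_k)z_k$, gives

$$F_0(t_k,z_k)=a_0(t_k)^{\mathsf T}z_k+\tfrac12z_k^{\mathsf T}\big(\operatorname{div}Q(t_k)+E(t_k)^{\mathsf T}A_kE(t_k)\big)z_k.$$

The $A_k$ belong to $\partial^2H$ at points of $N$ tending to $(t,x(t),p(t))$. By (7c) a subsequence converges to an element of $\partial^2H(t,x(t),p(t))$, and (T) follows.

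In general the segment may leave $Z(t_k)$, where (b) says nothing, so we move its end point slightly inwards. Let $K$ bound the norms of the matrices in all $\partial^2f_i$ near $(t,x(t))$. By (LICQ) choose $d$ with $a_i(t)^{\mathsf T}d>K$ for $i\in I_0(t)$, and put $\hat z_k=z_k+\rho_k^2d$. For $i\in I_0(t)$, large $k$ and $s,\sigma\in(0,1]$ we have

$$F_i(t_k,sz_k)\ge(1-s)F_i(t_k,0)+sF_i(t_k,z_k)-Ks\rho_k^2\ge-Ks\rho_k^2,$$

$$F_i(t_k,sz_k+\sigma\rho_k^2d)>F_i(t_k,sz_k)+K\sigma\rho_k^2.$$

The first line follows by expanding $F_i(t_k,sz_k)$ and $F_i(t_k,z_k)$ at $0$ with (6). The second follows from the mean value theorem. The restrictions with $i\notin I_0(t)$ are positive near $(t,0)$.

Taking $\sigma=s$ shows that $[0,\hat z_k]\subset Z(t_k)$, so the expansion in (T) holds for a subsequence of $\hat z_k$. Taking $s=1$ shows that $[z_k,\hat z_k]\subset Z(t_k)$, so continuity of $\nabla F_0$ gives

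$$F_0(t_k,\hat z_k)-F_0(t_k,z_k)=a_0(t_k)^{\mathsf T}(\hat z_k-z_k)+o(\rho_k^2).$$

The quadratic terms at $\hat z_k$ and $z_k$ differ by $O(\rho_k^3)$. Hence the same expansion holds for $z_k$. ∎

The remaining remarks compare the theorem with its printed form in [11]. The proof above does not depend on them.

**Remark 2:** In formula (16) of [11], the term $\partial^2_{\xi\xi}H$ is printed inside the sum over $\alpha$. Differentiating (3) shows that it must be counted once, as in (14). That formula also lets the blocks of $A$ vary independently, so its definiteness condition implies ours.

If those blocks are read as partial generalized Jacobians of $\nabla H$, each closed and locally bounded, the same proof applies with $\mathcal B_0$ formed from them. Indeed, on the open segment $(0,\hat z_k)$ all restrictions hold strictly, so $A_k$ can always be taken at an interior point of a section of $N$. There, by closedness and convexity, its blocks lie in the partial generalized Jacobians.

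**Remark 3:** Assumption (b) of [11] states (7c) only for $\partial_\xi(\nabla_\xi H)$. The proof there uses it for $\partial^2F_0$, which involves all blocks. Taken literally, the printed assumption does not suffice.

Let $m=n=1$, $\Omega=(0,1)$, $U=[-1,1]$, $b=0$, $f_1\equiv1$, and

$$\omega(t)=t(1-t),\qquad g=\omega v,\qquad r=\omega^4\big(|v|+\tfrac12v^2\big)-\xi^2.$$

For $0<t<1$ the supremum in (2) is attained at

$$v(t,y)=\operatorname{sgn}(y)\min\{1,\max\{0,|y|\omega^{-3}-1\}\},$$

and $H_y=\omega\,v(t,y)$. For $t=0,1$ we have $H=\xi^2$. Since $|H_y|\le\omega$, both $H$ and $\nabla H$ are continuous. Further, $\nabla H(t,\cdot,\cdot)$ is Lipschitz for each $t$, and $H_{\xi\xi}\equiv2$. So the printed assumption holds.

Take $x=u=p=\lambda=0$ and $Q=-3t$. For each $t$ we have $H=\xi^2$ near $y=0$. Hence (M) and (11)–(13) hold, and (14) equals $-1$.

Now let $\tilde u=1$ on $(0,\tau)$, $\tilde u=-1$ on $(1-\tau,1)$, and $\tilde u=0$ in between. The resulting pair is admissible, and $|\tilde x|$ takes its maximum $\tau^2/2-\tau^3/3$ on all of $[\tau,1-\tau]$. For all small $\tau>0$,

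$$J(\tilde x,\tilde u)\le\tfrac35\tau^5-(1-2\tau)\big(\tfrac12\tau^2-\tfrac13\tau^3\big)^2<0=J(x,u).$$

Thus $(x,u)$ is not a strong local minimum.

**Remark 4:** In this example the Lipschitz constant of $\nabla H(t,\cdot,\cdot)$ is unbounded in $t$. If the printed assumption is understood with a uniform constant, it does suffice. In fact, *the theorem remains true if condition* (7c) *for $H$ is replaced by the requirement that $\nabla H(t,\cdot,\cdot)$ be Lipschitz on the sections of $N$ with a constant independent of $t$.* This extension uses an indirect argument in the spirit of M. R. Hestenes [1].

The matrices $A_k$, taken at interior points as in Remark 2, are still bounded. So (T) holds when $\mathcal B_0(t)$ consists of all symmetric matrices. Relation (10) does not use (S), and it shows that $F_0(t_k,z_k)/\rho_k^2$ cannot tend to $+\infty$ along a test sequence. Hence $F_0(t,z)\le C|z|^2$ for small $z\in Z(t)$, uniformly in $t$. For fixed $t$, condition (7c) is automatic. The proof above with $\hat\Omega=\{t\}$ therefore gives (9) with constants depending on $t$.

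Add the vector $|z|z'/|z'|$ (zero where $z'=0$) to $y$ in the inequality in (5). By (13) and the Lipschitz condition, the lower bound changes by at least $|z||z'|-C_1|z|^2$. So, for uniformly small $z=\tilde x-x$,

$$J(\tilde x,\tilde u)-J(x,u)\ge\int_\Omega\big(|z||z'|-C_2|z|^2\big)\,dt.\tag{16}$$

If (15) fails, there are admissible pairs $(x+z_k,u_k)$ with $z_k\to0$ uniformly and

$$J(x+z_k,u_k)-J(x,u)<\frac1k\int_\Omega|z_k|^2dt.$$

By (4), $z_k\not\equiv0$. By (16), the functions $\mu_k=|z_k|^2/\int_\Omega|z_k|^2dt$ are bounded in $W_0^{1,1}(\Omega)$, which embeds compactly in $L^1(\Omega)$. We may thus assume that $\mu_k\to\mu$ in $L^1$ and almost everywhere, with $\int_\Omega\mu\,dt=1$.

Put $q_k=-F_0(t,z_k)/|z_k|^2$, and $q_k=1$ where $z_k=0$. Then $q_k\ge-C$, and $\liminf q_k>0$ almost everywhere. Fatou's lemma for $(q_k+C)\mu_k$ yields $\liminf\int_\Omega q_k\mu_k\,dt>0$. But (4) gives $\int_\Omega q_k\mu_k\,dt<1/k$, a contradiction.
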